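# Confidence Bounds with Structured Measurements: A Short Proof by Orthogonal Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization with Hilbert-valued measurements relies on a confidence bound for vector-valued kernel ridge regression (KRR), proved by Wang and Jones. Their proof moves the prediction error into feature space, invokes an infinite-dimensional self-normalized inequality, and translates the result back with operator identities. In this work, we give a self-contained proof of about one page that uses none of these steps. One orthogonal projection bounds all prediction errors in terms of a single scalar. A product of one-dimensional Gaussian integrals then turns that scalar into a supermartingale. The bound holds for all times and all inputs under adaptive sampling, and its radius is never larger than the original one. The regret guarantees of Wang and Jones follow.

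## 1 Introduction

Bayesian optimization (BO) uses confidence bounds to decide where an expensive system should be evaluated next [2, 3]. When an evaluation returns a trajectory or a field, the bound must control an error in a possibly infinite-dimensional Hilbert space. The main theorem of Wang and Jones [1, Theorem 1] provides such a bound for any bounded linear measurement of a vector-valued operator. All of their regret guarantees rest on it.

The theorem is stated in terms of kernels, but its proof takes place in feature space. The probabilistic work is delegated to a self-normalized inequality [4, Lemma 3], which comes from averaging over an isotropic Gaussian parameter. In infinite dimensions this parameter is not an element of the feature space, and the inequality is obtained by truncation and passage to the limit. The push-through, Woodbury and Sylvester identities are then needed to connect it to the statement.

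In this work, we avoid this detour. We treat the unknown operator and the noise as a single vector, so that the KRR error becomes a component of an orthogonal projection. The squared length of this projection is, up to explicit terms, the logarithm of a Gaussian average of likelihood ratios. The average is taken in the measurement space, where the trace-class assumption provides an ordinary Gaussian vector.

**Contributions.**

1. **A short and complete proof.** We derive [1, Theorem 1] from two lemmas, both proved in full. The tools are the Cauchy–Schwarz inequality, the spectral theorem, a scalar Gaussian integral and Ville's inequality.
2. **No loss of strength.** The bound is uniform in time, permits repeated inputs and needs no separability of the RKHS. It also holds direction by direction, and it replaces the radius $a+b$ of [1] by $\sqrt{a^2+b^2}$.
3. **Regret guarantees.** We deduce [1, Theorems 2 and 3] without using any lemma of that paper.

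### 1.1 Related work

**Self-normalized inequalities.** The method of mixtures [5, 6] underlies the standard confidence bounds for linear and kernel bandits [7, 8, 3]. For scalar noise, Whitehouse et al. [9] simplify the Hilbert-space argument by truncating to finite dimensions. Chowdhury and Gopalan [4] treat outputs in $\mathbb R^n$ and note that a finite trace should suffice for Hilbert-valued outputs. Oliveira [10] proves the inequality for general Hilbert-valued increments by finite-rank approximation. Janz [11, Remark 3.1] records the corresponding supermartingale, again through finite-dimensional projections. Along this route, the conversion from feature space to kernels is a further step.

**Mixtures over function values.** For scalar outputs, Neiswanger and Ramdas [12], Flynn et al. [13] and Flynn and Reeb [14] average likelihood ratios over Gaussian function values. The closest work to ours is [14]. Our Lemma 2 is the Hilbert-valued form of their mixture argument, and the improved radius is theirs in the scalar case. To reach a pointwise bound, they construct an ellipsoid in the RKHS, solve a Lagrangian dual problem, and show that certain quadratic terms cancel. Our Lemma 1 replaces these three steps.

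**Deterministic error bounds.** Lemma 1 is the hypercircle inequality of Golomb and Weinberger [15], applied to signal and noise together. Bounds of this form are known for energy-bounded noise and finite-dimensional outputs [16, 17]. A noise-free Hilbert-valued version with an invertible Gram operator is given in [18, Proposition 2]. Both of our lemmas therefore have predecessors. The simplification is that they involve exactly the same scalar, so nothing is needed between them, and that neither argument depends on the output dimension.

## 2 Problem formulation

**Setting.** We use the model of [1]. Let $\mathcal Y$ and $\mathcal M$ be real Hilbert spaces, let $f:\mathcal X\to\mathcal Y$ be unknown, and let $M:\mathcal Y\to\mathcal M$ be known, linear and bounded. In round $t$, the learner selects $x_t$ and receives
$$y_t=Mf(x_t)+\delta_t .$$
For a filtration $(\mathcal F_t)_{t\ge0}$, the input $x_t$ is determined by $\mathcal F_{t-1}$, and the noise $\delta_t\in\mathcal M$ is $\mathcal F_t$-measurable. Appendix D records the routine measurability conventions.

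**Assumption 1 (Observation model).** There is $\sigma>0$ such that, for all $t\ge1$ and $\alpha\in\mathcal M$,
$$\mathbb E\big[e^{\langle\alpha,\delta_t\rangle}\mid\mathcal F_{t-1}\big]\le e^{\sigma^2\|\alpha\|^2/2}.$$

**Vector-valued RKHS.** Let $\mathcal H$ be a reproducing kernel Hilbert space (RKHS) of $\mathcal Y$-valued functions with kernel $K$. This means that the evaluations $E_xh=h(x)$ are bounded and $K(x,s)=E_xE_s^*$. We write
$$A_x=ME_x,\qquad K^M(x,s)=MK(x,s)M^*=A_xA_s^* .$$

**Assumption 2 (Regularity).** We have $f\in\mathcal H$ and $\|f\|_{\mathcal H}\le\Gamma$, and $K^M(x,x)$ is trace class for every $x$.

**Remark 1.** Assumption 2 is implied by its counterpart in [1], which requires $K(x,x)$ to be trace class and uniformly bounded.

**Performance metric.** Given $m\in\mathcal M$, the objective is $F(x)=\langle m,Mf(x)\rangle$. For a maximizer $x^*$, the cumulative regret is $\mathcal R_T=\sum_{t=1}^T\big(F(x^*)-F(x_t)\big)$.

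## 3 Confidence bound in measurement space

**Vector-valued KRR.** For fixed $\lambda>0$, the estimator is
$$\mu_t=\arg\min_{h\in\mathcal H}\ \sum_{i=1}^t\|Mh(x_i)-y_i\|^2+\lambda\|h\|_{\mathcal H}^2. \tag{1}$$
Stack the observations and the noise as $Y_t=(y_1,\dots,y_t)$ and $\Delta_t=(\delta_1,\dots,\delta_t)$ in $\mathcal M^t$. Let $\mathbf K_t=[K^M(x_i,x_j)]_{i,j\le t}$ be the Gram operator, denoted by $K^M_{X_tX_t}$ in [1]. It is positive, and its trace $\sum_i\operatorname{tr}K^M(x_i,x_i)$ is finite. In terms of its eigenvalues $\kappa_j$, the Fredholm determinant is
$$D_t=\det(I+\lambda^{-1}\mathbf K_t)=\prod_j(1+\kappa_j/\lambda)<\infty .$$
Let $K^M_{X_tx}m=(K^M(x_i,x)m)_{i\le t}$, with adjoint $K^M_{xX_t}$. The posterior covariance is
$$K_t^M(x,x)=K^M(x,x)-K^M_{xX_t}(\mathbf K_t+\lambda I)^{-1}K^M_{X_tx}.$$

**Reduction to one scalar.** The analysis concerns the quantity
$$W_t=\|\Delta_t\|^2-\lambda\big\langle Y_t,(\mathbf K_t+\lambda I)^{-1}Y_t\big\rangle .$$
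At $t=0$ we have $\mu_0=0$, $K_0^M=K^M$, $D_0=1$ and $W_0=0$. The first lemma is deterministic and shows that $W_t$ controls every prediction error. The second controls $W_t$.

**Lemma 1 (Projection).** *Let $f\in\mathcal H$. For any data, any $x\in\mathcal X$ and any $m\in\mathcal M$,*
$$\langle m,Mf(x)-M\mu_t(x)\rangle^2\le\big(\|f\|_{\mathcal H}^2+W_t/\lambda\big)\,\langle m,K_t^M(x,x)m\rangle .$$

**Lemma 2 (Gaussian average).** *Under Assumptions 1–2, $Z_t=D_t^{-1/2}e^{W_t/(2\sigma^2)}$ is a nonnegative supermartingale with $Z_0=1$.*

**Concentration bound.** For $\zeta\in(0,1)$, put $L_t=2\log(1/\zeta)+\log D_t$ and
$$\rho_t=\sqrt{\Gamma^2+\frac{\sigma^2}{\lambda}L_t},\qquad \beta_t=\Gamma+\frac{\sigma}{\sqrt\lambda}\sqrt{L_t}.$$
Here $\beta_t$ is the radius used in [1], and $\rho_t\le\beta_t$.

**Theorem 1.** *Under Assumptions 1–2, with probability at least $1-\zeta$, simultaneously for all $t\ge0$, $x\in\mathcal X$ and $m\in\mathcal M$,*
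$$|\langle m,Mf(x)-M\mu_t(x)\rangle|\le\rho_t\,\langle m,K_t^M(x,x)m\rangle^{1/2}. \tag{2}$$
*In particular, on the same event,*
$$\|Mf(x)-M\mu_t(x)\|\le\Big(\Gamma+\frac{\sigma}{\sqrt\lambda}\sqrt{2\log(1/\zeta)+\log\det(I+\lambda^{-1}\mathbf K_t)}\Big)\|K_t^M(x,x)\|_{\mathrm{op}}^{1/2}. \tag{3}$$

Inequality (3) is [1, Theorem 1], in the time-uniform form that the regret analysis requires. Appendix A contains the entire proof, including both lemmas. The table shows what becomes of each step of the earlier argument.

| Step in [1] and [4] | Here |
|---|---|
| Representer theorem | Shortest vector in an affine space |
| Transfer to the RKHS of $K^M$ | Not needed |
| Push-through and Woodbury identities | Not needed |
| Separate bounds for bias and noise | One Cauchy–Schwarz inequality |
| Feature-space mixture, its finite-dimensional approximation, and the limit | A product of scalar Gaussian integrals |
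| Sylvester's determinant identity | Not needed |

### 3.1 Special cases

**Scalar measurements ($\mathcal M=\mathbb R$).** Inequality (2) becomes the analytic bound of [14] with covariance scale $\sigma^2/\lambda$ and regularization $\lambda$. Appendix A thus also proves that bound without convex duality.

**Zero signal ($f=0$).** Here $W_t=\langle\Delta_t,\mathbf K_t(\mathbf K_t+\lambda I)^{-1}\Delta_t\rangle$, which is the kernel form of the squared self-normalized noise term in [1]. The inequality imported there is therefore a by-product of Lemma 2.

## 4 Algorithm and regret analysis

**Algorithm.** For the objective vector $m$, the vvBO algorithm of [1] queries a maximizer $x_t$ of
$$U_{t-1}(x)=\langle m,M\mu_{t-1}(x)\rangle+\beta_{t-1}\|m\|\,\|K_{t-1}^M(x,x)\|_{\mathrm{op}}^{1/2}.$$

### 4.1 Regret analysis

The two regret theorems of [1] follow from Theorem 1 by the standard optimism argument [2, 7]. We include them for completeness.

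**Theorem 2.** *Under Assumptions 1–2, with probability at least $1-\zeta$, vvBO satisfies, for all $T\ge1$,*
$$\mathcal R_T\le2\|m\|\,\beta_T\sqrt{T\sum_{t=1}^T\|K_{t-1}^M(x_t,x_t)\|_{\mathrm{op}}}.$$

Appendix B gives the proof.

**Separable kernel.** Now let $K(x,s)=G(x,s)B$ for a scalar kernel $G$ and a positive trace-class operator $B$. Suppose that $B_M=MBM^*$ has finite rank, which is the finite-spectrum condition of [1].

**Theorem 3 (Kernel specific bound).** *Suppose also that $\mathcal X\subset\mathbb R^d$ is bounded. On the event of Theorem 2:*

1. *for the linear kernel, $\mathcal R_T=\mathcal O(\sqrt T\log T)$;*
2. *for the Gaussian kernel, $\mathcal R_T=\mathcal O(\sqrt T(\log T)^{d+1})$;*
3. *for the Matérn kernel with $\nu>1$, $\mathcal R_T=\mathcal O\big(\sqrt T\,T^{d(d+1)/(2\nu+d(d+1))}\log T\big)$.*

Appendix C derives these rates from the scalar information-gain estimates that [1] also uses. Boundedness of $\mathcal X$ and $\nu>1$ are hypotheses of those estimates, and we have made them explicit.

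## 5 Conclusion and limitations

The confidence bound for vector-valued KRR follows from two descriptions of the scalar $W_t$. It determines the length of a projection that contains the estimation error, and it is the exponent of a Gaussian average of likelihood ratios. The first description gives uniformity over inputs and directions, and the second gives uniformity over time.

The argument has two limitations. First, it uses the assumptions of [1] that the noise is an element of $\mathcal M$ and that the Gram operator is trace class. Kernels without the latter property are treated in [10] under further conditions on the noise. Second, the smaller radius affects only constants and leaves the regret rates unchanged.

## A Proof for Theorem 1

**Proof of Lemma 1.** Define $S:\mathcal H\oplus\mathcal M^t\to\mathcal M^t$ by
$$S(h,v)=\big(A_{x_i}h+\sqrt\lambda\,v_i\big)_{i\le t}.$$
Then $SS^*=\mathbf K_t+\lambda I$ is invertible, and $P=I-S^*(SS^*)^{-1}S$ is the orthogonal projection onto $\ker S$. Take
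$$z=(f,\Delta_t/\sqrt\lambda),\qquad u=(A_x^*m,0),$$
so that $Sz=Y_t$ and $Su=K^M_{X_tx}m$. Since $\|Pw\|^2=\|w\|^2-\langle Sw,(SS^*)^{-1}Sw\rangle$ for every $w$,
$$\|Pz\|^2=\|f\|_{\mathcal H}^2+W_t/\lambda,\qquad \|Pu\|^2=\langle m,K_t^M(x,x)m\rangle .$$

For each $h$, exactly one $v$ solves $S(h,v)=Y_t$, and $\lambda\|(h,v)\|^2$ is then the cost of $h$ in (1). The solutions form the affine space $z+\ker S$, whose shortest vector is $z-Pz$. Hence $z-Pz$ has first component $\mu_t$, and $Pz$ has first component $f-\mu_t$. Therefore
$$\langle m,Mf(x)-M\mu_t(x)\rangle=\langle u,Pz\rangle=\langle Pu,Pz\rangle ,$$
and the Cauchy–Schwarz inequality gives the claim. ∎

**Proof of Lemma 2.** Fix the data, and let $(e_j)$ be an orthonormal eigenbasis of $\mathbf K_t$ with eigenvalues $\kappa_j$. Let $g=(g_1,\dots,g_t)\in\mathcal M^t$ be any centered Gaussian vector with covariance $\sigma^2\mathbf K_t/\lambda$. One exists: for independent standard normals $\xi_j$, the orthogonal series $\sum_j\sigma\sqrt{\kappa_j/\lambda}\,\xi_je_j$ converges almost surely, because $\mathbb E\sum_j\kappa_j\xi_j^2=\operatorname{tr}\mathbf K_t<\infty$.

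For $a\in\mathbb R$, $c\ge0$ and $\eta\sim\mathcal N(0,\sigma^2c)$, completing the square gives
$$\mathbb E\exp\Big(-\frac{(a-\eta)^2}{2\sigma^2}\Big)=\frac1{\sqrt{1+c}}\exp\Big(-\frac{a^2}{2\sigma^2(1+c)}\Big).$$
The coordinates $\langle g,e_j\rangle$ are independent variables of this kind, with $c=\kappa_j/\lambda$. Multiplying over $j$ and using bounded convergence, we obtain for every $y\in\mathcal M^t$
$$\mathbb E_g\exp\Big(-\frac{\|y-g\|^2}{2\sigma^2}\Big)=D_t^{-1/2}\exp\Big(-\frac{\lambda\langle y,(\mathbf K_t+\lambda I)^{-1}y\rangle}{2\sigma^2}\Big). \tag{4}$$
Setting $y=Y_t$ and multiplying by $e^{\|\Delta_t\|^2/(2\sigma^2)}$ yields
$$Z_t=\mathbb E_g\prod_{i=1}^t\ell_i(g_i),\qquad \ell_i(b)=\exp\Big(\frac{\|\delta_i\|^2-\|y_i-b\|^2}{2\sigma^2}\Big). \tag{5}$$

Now condition on $\mathcal F_{t-1}$. This fixes $x_1,\dots,x_t$, hence the law of $g$, and it fixes the functions $\ell_1,\dots,\ell_{t-1}$. For $b\in\mathcal M$ and $\alpha=(b-Mf(x_t))/\sigma^2$, we have
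$$\ell_t(b)=\exp\big(\langle\alpha,\delta_t\rangle-\sigma^2\|\alpha\|^2/2\big),$$
which has conditional mean at most one by Assumption 1. By Tonelli's theorem,
$$\mathbb E[Z_t\mid\mathcal F_{t-1}]\le\mathbb E_g\prod_{i=1}^{t-1}\ell_i(g_i)=Z_{t-1}.$$
The last equality is (5) at time $t-1$, because $(g_1,\dots,g_{t-1})$ is centered Gaussian with covariance $\sigma^2\mathbf K_{t-1}/\lambda$. For $t=1$, the empty product equals $Z_0=1$. ∎

**Proof of Theorem 1.** Ville's inequality states that a nonnegative supermartingale started at one reaches $[1/\zeta,\infty)$ with probability at most $\zeta$. By Lemma 2, with probability at least $1-\zeta$, we therefore have $W_t\le\sigma^2L_t$ for all $t$. Substituting this into Lemma 1 gives (2). Taking the supremum over $\|m\|\le1$ and using $\rho_t\le\beta_t$ gives (3). ∎

## B Proof for Theorem 2

Setting $y=0$ in (4) gives $D_t^{-1/2}=\mathbb E_g\,e^{-\|g\|^2/(2\sigma^2)}$. Deleting the block $g_t$ cannot decrease the right-hand side. Hence $D_{t-1}\le D_t$ and $\beta_{t-1}\le\beta_t$.

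Write $s_t=\|K_{t-1}^M(x_t,x_t)\|_{\mathrm{op}}$. On the event of Theorem 1,
$$F(x^*)\le U_{t-1}(x^*)\le U_{t-1}(x_t)\le F(x_t)+2\beta_{t-1}\|m\|\sqrt{s_t}.$$
Sum over $t\le T$, and use $\beta_{t-1}\le\beta_T$ and $\sum_t\sqrt{s_t}\le\sqrt{T\sum_ts_t}$. ∎

## C Proof for Theorem 3

Let $b_1\ge\dots\ge b_n>0$ be the nonzero eigenvalues of $B_M$. If there are none, the regret is zero. Every kernel block acts on the $n$-dimensional range of $B_M$ and vanishes on its orthogonal complement, so all determinants below are matrix determinants. The Schur complement formula gives
$$D_t=D_{t-1}\det\big(I+\lambda^{-1}K_{t-1}^M(x_t,x_t)\big)\ge D_{t-1}(1+s_t/\lambda).$$
We have $s_t\le C:=b_1\sup_xG(x,x)<\infty$. The inequality $r\le(1+r)\log(1+r)$ at $r=s_t/\lambda$ then yields
$$\sum_{t=1}^Ts_t\le(\lambda+C)\sum_{t=1}^T\log(1+s_t/\lambda)\le(\lambda+C)\log D_T .$$

Let $G_{X_TX_T}=[G(x_i,x_j)]_{i,j\le T}$ and $\gamma_T=\sup_{x_1,\dots,x_T}\log\det\big(I+(b_1/\lambda)G_{X_TX_T}\big)$. Diagonalizing $B_M$ shows that
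$$\log D_T=\sum_{j=1}^n\log\det\big(I+(b_j/\lambda)G_{X_TX_T}\big)\le n\gamma_T .$$
Theorem 2 now gives $\mathcal R_T=\mathcal O\big(\sqrt T(1+\gamma_T)\big)$.

It remains to bound $\gamma_T$. On a compact convex subset of $\mathbb R^d$, for a kernel bounded by one and a fixed noise variance, [2, Theorem 5] bounds the maximal information gain by

- $\mathcal O(d\log T)$ for the linear kernel;
- $\mathcal O((\log T)^{d+1})$ for the Gaussian kernel;
- $\mathcal O(T^{d(d+1)/(2\nu+d(d+1))}\log T)$ for the Matérn kernel with $\nu>1$.

We apply this result on a closed ball containing $\mathcal X$. Normalizing $G$ only rescales the noise variance $\lambda/b_1$, and repeated inputs are covered by continuity of $G$. The three rates follow. ∎

## D Measurability conventions

As usual, random elements of Banach spaces are Borel measurable and separably valued. The statement that $\mathcal F_{t-1}$ determines $x_t$ is used only in the following sense: $Mf(x_t)$ and the trace-class operator $\mathbf K_t$ are $\mathcal F_{t-1}$-measurable. When $\mathcal M$ is separable, this just says that their scalar coordinates are. The process $Z_t$ is a continuous function of $(\mathbf K_t,Y_t,\Delta_t)$, with the trace norm on $\mathbf K_t$, and is therefore adapted.

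The noise $\delta_t$ takes values in a separable closed subspace $\mathcal M_0$, so it has a regular conditional law given $\mathcal F_{t-1}$. Conditioning in Appendix A means integrating against this law with the past held fixed [19, Theorems 6.3 and 6.4].

Outside a single null set, this law satisfies Assumption 1 for every $\alpha$ at once. Indeed, it does so on a countable dense subset of $\mathcal M_0$. Fatou's lemma extends the inequality to $\mathcal M_0$, and projecting $\alpha$ onto $\mathcal M_0$ extends it to $\mathcal M$.

Finally, $y$ and the values of $g$ lie in a separable subspace. Only countably many coordinates therefore enter (4), even when $\mathcal M$ is not separable.
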